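# Linear-size quantum circuits for universality and embedding on low-dimensional data

Claude

*Autonomous unpublished manuscript*

## Abstract

A duplication-free quantum neural network (DQNN) applies classical sigmoids to expectation values taken on one copy of its input. Its known universality proof uses circuits that can prepare arbitrary states. We ask how small the circuits can be when the only thing known about the data is their dimension. We construct one ansatz, with $O(n+m)$ gates and one Pauli readout, that is universal on every compact set of $n$-qubit states of Hausdorff dimension at most $m$. This size is optimal. It is attained on $O(n)$ qubits, in constant depth, and at every width in between. The construction also gives a Whitney embedding theorem of linear size. For almost all angles, $2m+1$ commuting Pauli readouts of a constant-depth circuit with $O(n+m)$ gates separate the states of any given $m$-dimensional manifold. Earlier embedding theorems lead to $\Theta(nm)$ gates or more.

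## 1 Introduction

A neural network is universal on a data set if it approximates every continuous function there. For a classical network, one layer of sigmoids is enough [1]. A quantum neural network needs a source of nonlinearity, because expectation values are linear in the state. Early models obtained it from several copies of the input [2, 3]. Hou, Zhou, Li, Jin and Wang [4, 5] showed that one copy suffices if a sigmoid is applied to each expectation value. Their proof assumes a fully expressive circuit, which has exponential size, and they leave open how the circuit should depend on the data.

Data sets of interest often have a dimension $m$ far below $2^n$, even when their individual states are hard to prepare. We therefore ask for the smallest ansatz that is universal on all data sets of dimension $m$ at once.

The closest earlier results are embedding theorems. Heinosaari, Mazzarella and Wolf [6], using a theorem of Mañé, showed that $2m+1$ generic observables separate the states of an $m$-dimensional manifold. Generic observables need exponentially many gates. Kech and Wolf [7] obtained such results for local observables and semialgebraic sets. Dym and Gortler [8] allow independent draws from any strongly separating semialgebraic family; see also [9]. Drawing product observables costs $\Theta(n)$ parameters and gates per draw, so this route gives circuits of size $\Theta(nm)$. Tensor-structured sketches of varieties [10] also preserve norms, but their size depends on more than the dimension.

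In this work we replace the product $nm$ by the sum $n+m$, both for universality (Theorem 1) and for embedding (Theorem 2). The main step, Proposition 1, lets many features share one short list of parameters while keeping their common zeros in high codimension. Classical counting arguments then show that Theorem 1 is optimal.

Several ideas are borrowed. Keeping the low-order coefficients of a shifted polynomial comes from identity testing [11], and repeated halving by sparse parity checks comes from linear-time codes [12]. The use of almost-everywhere injectivity follows Barański, Gutman and Śpiewak [13].

## 2 The ansatz and its structure

### The network

A circuit $U$ consists of one- and two-qubit gates, with no restriction on connectivity. It acts on one copy of an $n$-qubit density matrix $\rho$ and on ancillas in $|0\rangle$. Together with a Pauli string $B$, it defines the *readout*

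$$h(\rho)=\langle B\rangle=\operatorname{Tr}\big[B\,U(\rho\otimes|0\cdots0\rangle\langle0\cdots0|)U^\dagger\big].$$

The output of a DQNN is a finite sum

$$Q(\rho)=\sum_i\alpha_i\,\sigma\big(a_i(h_i(\rho)-c_i)\big),\qquad \sigma(t)=\frac1{1+e^{-t}},\tag{1}$$

with $\alpha_i\in\mathbb R$, $a_i>2$ and $c_i\in[0,1]$. An *ansatz* is a fixed circuit in which some rotations or controlled rotations have free angles. As in [5], each neuron may use its own angles.

A family of readouts is *universal* on a compact set $\mathcal X$ of states if the functions (1) are dense in $C(\mathcal X)$. This implies density in $L^2(\mu)$ for every finite Borel measure $\mu$ on $\mathcal X$, and $L^2$ density is the notion used in [4]. We write $\dim_H$ for Hausdorff dimension. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

### The features

Label the $n$-qubit Pauli strings $P_z$ by $z\in\{0,1\}^{2n}$, using two bits per qubit. Encode a Hermitian matrix $\Delta$ by the multilinear polynomial

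$$v_\Delta(y)=\sum_z\operatorname{Tr}(\Delta P_z)\,y^z,\qquad y^z=\prod_i y_i^{z_i}.$$

The map $\Delta\mapsto v_\Delta$ is linear and injective. Fix $N=2^\ell\ge2n$, and regard $v_\Delta$ as a polynomial in $N$ variables.

We use Gallager's codes [14] in the following form. There is a constant $0<\eta<1$ such that, for every $j\ge1$, some matrix $H_j\in\mathbb F_2^{2^{j-1}\times2^j}$ with at most eight ones per row is injective on the words of weight at most $\eta2^j$. For large $j$, this is the linear distance of $(4,8)$-regular codes. The finitely many other $j$ are covered by decreasing $\eta$.

For a multilinear polynomial $v$ in $2^j$ variables and a point $t$ with $2^j$ coordinates, define

$$\Phi_j(t)v=\sum_{e\in\{0,1\}^{2^j},\ |e|\le\eta2^j}(\partial^ev)(t)\;y^{H_je}.\tag{2}$$

This is a multilinear polynomial in half as many variables. Its coefficients are the low-order derivatives of $v$ at $t$. For $j=0$ we set $y^{H_0e}=1$, so that $\Phi_0(t)v=v(t)$.

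All evaluation points are read from one list $\theta=(\theta_0,\dots,\theta_{T-1})$ of length $T=3N-2$. For $p\in\{0,\dots,N-1\}$ and $0\le j\le\ell$, put $p_j=2^j\lfloor p/2^j\rfloor$ and define the integer interval

$$I_j(p)=\big[\,2N+p_j-2^{j+1},\ 2N+p_j-2^j\,\big).$$

It has length $2^j$ and lies in $[0,T)$. Since $p_{j-1}\ge p_j$, the intervals $I_\ell(p),\dots,I_0(p)$ are disjoint and occur from left to right in that order. Since $p-2^j<p_j\le p$, we also have

$$I_j(p)\subset\big(\,2N+p-3\cdot2^j,\ 2N+p\,\big].\tag{3}$$

The $N$ features are

$$F_p(\theta;v)=\Phi_0(\theta_{I_0(p)})\,\Phi_1(\theta_{I_1(p)})\cdots\Phi_\ell(\theta_{I_\ell(p)})\,v.$$

They are linear in $v$ and polynomial in $\theta$.

**Proposition 1.** *Let $v\ne0$ be a complex multilinear polynomial in $N$ variables, and let $V\subset\mathbb C^T$ be an irreducible variety of codimension $\kappa$. Then at most $3\kappa/\eta$ of the polynomials $F_p(\,\cdot\,;v)$ vanish identically on $V$.*

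*Proof.* Regard the coordinates $\theta_a$ as elements of the function field $\mathbb C(V)$. Let $D$ be the set of indices $a$ for which $\theta_a$ is algebraic over $\mathbb C(\theta_0,\dots,\theta_{a-1})$. As the coordinates are adjoined in order, the transcendence degree rises by one exactly at the indices outside $D$. Hence $|D|=\kappa$.

Call $p$ *crowded* if $|D\cap I_j(p)|>\eta2^j$ for some $j$. By (3), a crowded $p$ has an integer interval $J_p$ with right endpoint $2N+p$ and $|D\cap J_p|>\eta|J_p|/3$. Select $J_p$ for the largest crowded $p$. Then select it for the largest crowded $p$ such that $2N+p$ is not yet covered, and continue. The selected intervals are disjoint, and they cover $2N+p$ for every crowded $p$. Their total length is at most $3\kappa/\eta$, so at most $3\kappa/\eta$ indices are crowded.

Now let $p$ be uncrowded. We show that $F_p\ne0$ in $\mathbb C(V)$. Write $I_j=I_j(p)$, $v_\ell=v$ and $v_{j-1}=\Phi_j(\theta_{I_j})v_j$, so that $v_{-1}=F_p$. By the ordering of the intervals, $v_j$ has coefficients in the field

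$$\mathbb K_j=\mathbb C(\theta_a:a<\min I_j).$$

The elements $\theta_a$ with $a\in I_j\setminus D$ are algebraically independent over $\mathbb K_j$, because each is transcendental over the field generated by all its predecessors.

Suppose $v_j\neq0$. Index its variables by $I_j$ and write

$$v_j=\sum_{e\subset I_j\cap D}u_e(y_{I_j\setminus D})\,y^e.$$

Choose $e$ maximal under inclusion with $u_e\ne0$. Then $\partial^ev_j=u_e$, and $u_e(\theta_{I_j\setminus D})\ne0$ by algebraic independence. We have $|e|\le\eta2^j$, and $H_j$ is injective on such words. So this nonzero element is the coefficient of $y^{H_je}$ in $v_{j-1}$, and $v_{j-1}\ne0$. Descending induction gives $F_p\ne0$. ∎

### The circuit

We first write the features as sums whose terms are computed by a small Boolean circuit. Such circuits have fan-in at most two, and their size counts inputs, gates and outputs.

**Lemma 1.** *There is a Boolean circuit of size $O(N)$, with inputs $z$, $e=(e_0,\dots,e_\ell)$ and $p$, and outputs $\chi\in\{0,1\}$ and $W\in\{0,1\}^T$, such that*

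$$F_p(\theta;v_\rho)=\sum_{z,e}\chi(z,e)\;\theta^{W(z,e,p)}\operatorname{Tr}(\rho P_z).$$

*Proof.* Here $e_j\in\{0,1\}^{2^j}$. Let $z^{(\ell)}$ be $z$ padded with zeros, and put $z^{(j-1)}=H_je_j$. Let $\chi=1$ exactly when $e_j\le z^{(j)}$ and $|e_j|\le\eta2^j$ for all $j$. Let $W$ equal $x_j=z^{(j)}\wedge\neg e_j$ on $I_j(p)$, and zero elsewhere. The formula follows by applying (2) repeatedly to the monomial $y^z$.

Level $j$ costs $O(2^j)$ gates, since $H_j$ is sparse and a tree of adders computes $|e_j|$ in linear size. To assemble $W$, write $p=\sum_jb_j2^j$ in binary and form the concatenations

$$W_0=x_0,\qquad W_j=x_j\ \ 0^{\,b_{j-1}2^{j-1}}\ \ W_{j-1}\ \ 0^{\,(1-b_{j-1})2^{j-1}}.$$

The gap between $I_j(p)$ and $I_{j-1}(p)$ has length $b_{j-1}2^{j-1}$, so $W=W_\ell$. Step $j$ chooses between two words of length $3\cdot2^j-2$. The total size is $\sum_jO(2^j)=O(N)$. ∎

The next lemma turns any such sum into a readout. It is proved in Appendix A.

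**Lemma 2.** *Let $R$ be a power of two and $k\ge0$. Suppose a Boolean circuit of size $S$ maps its input $u$ to bits $\chi,f_1,\dots,f_k$ and words $z\in\{0,1\}^{2n}$, $g\in\{0,1\}^G$ and $r\in\{0,1\}^{\log_2R}$. Put $f_0=1$. Then there are an ansatz of depth $O(R)$ on $O(S)$ qubits, Pauli $Z$-strings $B_0,\dots,B_k$, and a number $\gamma>0$ such that*

$$\langle B_i\rangle=\gamma\sum_u\chi(u)f_i(u)\Big[\prod_a(\cos\vartheta_{r(u),a})^{g_a(u)}\Big]\operatorname{Tr}(\rho P_{z(u)}).\tag{4}$$

*Here $\vartheta\in\mathbb R^{R\times G}$ is an invertible linear function of the angles of the ansatz.*

## 3 Universality and embedding

We need a standard incidence estimate, proved in Appendix B.

**Lemma 3.** *Let $\Lambda_\tau$ be a linear map on Hermitian matrices that depends polynomially on $\tau\in\mathbb R^M$. Suppose that $\{\tau:\Lambda_\tau\Delta=0\}$ has codimension at least $\kappa$ for every $\Delta\ne0$. If $\dim_HE<\kappa$, then $E\cap\ker\Lambda_\tau\subset\{0\}$ for almost every $\tau$.*

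**Theorem 1.** *For all integers $q\ge n\ge1$ and every $m\ge0$, there are an ansatz on $O(q)$ qubits of depth $O(1+m/q)$ and one Pauli string whose readouts are universal on every compact set $\mathcal X$ of $n$-qubit states with $\dim_H\mathcal X\le m$.*

For $n\le q\le n+\lceil m\rceil$, the ansatz has $O(n+m)$ gates. The two ends of this range give $O(n)$ qubits and constant depth.

*Proof.* We may assume $m\le4^n$. Let $N$ be the power of two in $[2q,4q)$, and let $R\geq1$ be the least power of two with $R\eta N/3>m$. Then $R=O(1+m/q)$ and $\log_2R=O(n)$.

Add $\log_2R$ input bits $r$ to the circuit of Lemma 1. Let $g$ be $W$ followed by the length-$N$ indicator word of $p$, which costs $O(N)$ further gates. Apply Lemma 2 with $k=0$, and write row $r$ of the array $\cos\vartheta$ as $(\theta^{(r)},w^{(r)})\in[-1,1]^T\times[-1,1]^N$. The ansatz has the required width and depth, and

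$$\langle B_0\rangle=\gamma\;w\cdot\Lambda_\tau\rho,\qquad \Lambda_\tau\rho=\big(F_p(\theta^{(r)};v_\rho)\big)_{r,p},\qquad\tau=(\theta^{(r)})_r.\tag{5}$$

Let $\Delta\ne0$. By Proposition 1, every component of the common zero set of the $F_p(\,\cdot\,;v_\Delta)$ has codimension at least $\eta N/3$. The same bound holds for the real points. The $R$ rows use separate variables, so $\Lambda_\tau$ satisfies the hypothesis of Lemma 3 with $\kappa=R\eta N/3>m$.

Suppose universality fails. As in [1, 4], the Hahn–Banach and Riesz theorems give a nonzero finite signed measure $\nu$ on $\mathcal X$ that annihilates all functions (1).

Fix a readout $h$. For $a>2$, the function $c\mapsto\int\sigma(a(h-c))\,d\nu$ is real analytic and vanishes on $[0,1]$, so it vanishes on $\mathbb R$. Letting $a\to\infty$ gives $\nu\{h>c\}=0$ for all but countably many $c$. Thus the image measure $h_*\nu$ is zero. Varying $w$ in (5), we find that the Fourier transform of $(\Lambda_\tau)_*\nu$ vanishes on every line through the origin. Hence

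$$(\Lambda_\tau)_*\nu=0\qquad\text{for all }\tau\in[-1,1]^{RT}.\tag{6}$$

Consider the pairs $(\rho,\tau)\in\mathcal X\times[-1,1]^{RT}$ such that $\Lambda_\tau\rho=\Lambda_\tau\rho'$ for some $\rho'\in\mathcal X\setminus\{\rho\}$. They form a projection of a $\sigma$-compact set, hence a Borel set. For each fixed $\rho$, the corresponding set of $\tau$ is null, by Lemma 3 with $E=\rho-\mathcal X$. By Fubini's theorem, there are a value of $\tau$ and a Borel set $\mathcal X_0$ of full $|\nu|$-measure such that every point of $\mathcal X_0$ is alone in its fibre of $\Lambda_\tau|_{\mathcal X}$.

Every compact $C\subset\mathcal X_0$ then satisfies $C=\mathcal X\cap\Lambda_\tau^{-1}(\Lambda_\tau C)$, so $\nu(C)=0$ by (6). Regularity gives $\nu=0$, a contradiction. ∎

The same features give an embedding by a single circuit whose angles are chosen at random and then frozen.

**Theorem 2.** *For all $n,k\ge1$, there are a constant-depth ansatz on $O(n+k)$ qubits and Pauli $Z$-strings $B_1,\dots,B_k$ with the following property. If $\mathcal X$ is any set of $n$-qubit states with $\dim_H(\mathcal X-\mathcal X)<k$, then for almost all angles the map*

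$$\rho\mapsto(\langle B_1\rangle,\dots,\langle B_k\rangle)$$

*is injective on $\mathcal X$. In particular, $k=2m+1$ suffices for a smooth $m$-dimensional manifold.*

The condition on $k$ is the one required for fully generic observables in [6, Theorem 4 and Remark 3].

*Proof.* Let $N$ be the least power of two with $N\ge\max(2n,\,k+3k/\eta)$. We reduce the $N$ features to $k$ with a superconcentrator. This is a directed acyclic graph with $N$ inputs of in-degree zero and $N$ outputs of out-degree zero, in which any set of inputs can be joined to any equally large set of outputs by vertex-disjoint paths. Valiant showed that such graphs exist with $O(N)$ edges; see [15].

Mark $k$ of the outputs, and give each edge $a\to b$ a weight $\omega_{ab}$. Assign the value $\xi_p=F_p(\theta;v_\Delta)$ to input $p$, and the value $\xi_b=\sum_{a\to b}\omega_{ab}\xi_a$ to every other vertex $b$. Let $\Lambda_{\theta,\omega}\Delta\in\mathbb R^k$ list the values of the marked outputs.

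Fix $\Delta\ne0$. We claim that $\{(\theta,\omega):\Lambda_{\theta,\omega}\Delta=0\}$ has codimension at least $k$. The $\theta$ for which fewer than $k$ inputs are nonzero lie in finitely many varieties, on each of which more than $N-k\ge3k/\eta$ features vanish. By Proposition 1, these varieties have codimension greater than $k$.

Fix any other $\theta$, and join $k$ nonzero inputs to the marked outputs by disjoint paths. If all marked outputs vanish, then each path has an edge $a\to b$ with $\xi_a\ne0$ and $\xi_b=0$. These $k$ edges have distinct heads. Going through the vertices in topological order, we see that the equations $\xi_b=0$ determine the weights of these edges from the remaining weights. There are finitely many choices of the $k$ edges, so the admissible $\omega$ form a semialgebraic set of codimension at least $k$. This proves the claim.

By Lemma 3 with $E=\mathcal X-\mathcal X$, the map $\Lambda_{\theta,\omega}$ is injective on $\mathcal X$ for almost all $(\theta,\omega)$.

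It remains to implement it. Its $i$th coordinate is $\sum_p\sum_\pi\omega^\pi F_p$, where $\pi$ runs over the edge-indicator words of paths from input $p$ to the $i$th marked output. Add $\pi$ to the inputs of the circuit in Lemma 1. Let $\chi$ also check that $\pi$ is a path from $p$ to some output. In an acyclic graph this amounts to three local conditions:

- At most one selected edge enters each vertex, and at most one leaves it.
- At each internal vertex, these two numbers agree.
- Among the inputs, exactly $p$ has a selected outgoing edge.

These checks take $O(N)$ gates. Let $f_i$ indicate that the path ends at the $i$th marked output, and put $g=(W,\pi)$. Lemma 2 with $R=1$ gives $(\langle B_i\rangle)_{i=1}^k=\gamma\Lambda_{\cos\vartheta}\,\rho$. The preimage of a null set under the coordinatewise cosine is null, which finishes the proof. ∎

For compact $\mathcal X$, Theorem 2 and [1] also show that one untrained circuit, followed by a fully connected sigmoid layer on its $k$ readouts, is universal.

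## 4 Circuit complexity

Let $s(\mathcal X)$ be the least $s$ such that the readouts of all circuits with at most $s$ gates are together universal on $\mathcal X$. In this definition, the layout, the ancillas and the Pauli string may depend on the data and may change from neuron to neuron.

**Proposition 2.**

(a) *If $\mathcal X$ contains a $C^\infty$ submanifold of dimension $m$, then $s(\mathcal X)\ge(m-1)/15$.*

(b) *There is a finite set $\mathcal X$ of pure $n$-qubit states with $s(\mathcal X)\ge n/2$.*

(c) *Consider circuits of $L\geq1$ layers on a ring of $n\ge9L$ qubits, where each layer consists of one-qubit gates and one controlled gate per edge. Their Pauli readouts fail to be universal on a manifold of pure states of dimension $2^{9L+1}-2$.*

The proof is in Appendix C. Universality passes to closed subsets, by the Tietze extension theorem. Taking the union of the set in (b) with an $m$-dimensional ball of states, we obtain the answer to our question.

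**Corollary.** *For integers $0\le m\le4^n-1$,*

$$\max\{s(\mathcal X):\mathcal X\text{ compact},\ \dim_H\mathcal X\le m\}=\Theta(n+m).$$

*Moreover, $s(\mathcal X)=\Theta(m)$ for every compact smooth manifold $\mathcal X$ of dimension $m>n$.*

Thus, for a manifold with $m>n$, complete knowledge of the data saves at most a constant factor over the single ansatz of Theorem 1. Since width times depth bounds the number of gates, the worst-case depth in Theorem 1 is also optimal at each width.

Part (c) shows that having enough parameters does not suffice. The ring form of the ansatz used in [3, 4] has $\Theta(nL)$ parameters, yet it fails at a dimension independent of $n$. A constant number of layers of our ansatz handles every data set of dimension at most $n$.

Table 1 compares the embeddings.

| Observables | Readouts | Parameters | Total gates |
|---|---|---|---|
| Generic [6] | $2m+1$ | $\Theta(m4^n)$ | exponential in $n$ |
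| Independent product observables [7, 8] | $2m+1$ | $\Theta(nm)$ | $\Theta(nm)$ |
| Theorem 2 | $2m+1$ | $O(n+m)$ | $O(n+m)$ |

*Table 1. The cost of separating an $m$-dimensional semialgebraic set of $n$-qubit states. The gate counts in the first two rows are our own counts for the observables those theorems provide.*

## 5 Applications

**Classical data.** The encoding of [4] sends $x\in\mathbb R^d\setminus\{0\}$ to the unit vector proportional to $(x,\,|x|/(1+|x|))$. It is a smooth embedding, so it preserves Hausdorff dimension. Compact data of dimension $m$ therefore need only $O(m+\log d)$ gates on $O(\log d)$ qubits, not counting the encoding. The estimate of $\operatorname{poly}(\log d)$ gates in [4] is compatible with universality on a data manifold exactly when its dimension is $\operatorname{poly}(\log d)$.

**Quantum phase recognition.** Let $H(J)=\sum_{i=1}^tJ_iK_i$ for fixed Hermitian matrices $K_i$. A nondegenerate ground state depends smoothly on $J$, as does the Gibbs state at fixed temperature. Any compact set of such states has Hausdorff dimension at most $t$. When $t=O(n)$, one constant-depth ansatz on $O(n)$ qubits is therefore universal on all these sets. This covers the spin chain studied in [4] and arbitrary nearest-neighbour couplings on a lattice of bounded degree. The circuit size does not depend on the spectral gap or the correlation length.

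**States of bounded complexity.** The states prepared on $n$ qubits by at most $t$ gates form a finite union of smooth images of compact manifolds of dimension at most $15t$. A circuit with $O(n+t)$ gates and $30t+1$ commuting Pauli readouts separates all of them. Up to a constant and the additive $n$, it is no larger than the circuits that prepare the states.

## 6 Conclusion

A DQNN needs $\Theta(n+m)$ gates per circuit to be universal on all $m$-dimensional sets of $n$-qubit states. Circuits of this size also attain the generic number of observables for separating such a set.

These results concern exact expectation values. We give no bound on the number of neurons or measurement shots, and the factor $\gamma$ in (4) is exponentially small in the width. Some exponential loss is unavoidable for arbitrary data, since with high probability two Haar-random states have exponentially close readouts under all circuits of a given polynomial size [16]. It remains open whether the linear size can be kept with a bounded number of ancillas, and for which data it can be combined with polynomially many shots.

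## Appendix A: The proof of Lemma 2

Number the bits of $g$ and $r$ from zero. Extend the Boolean circuit so that it produces $\lceil G/2^i\rceil$ copies of bit $i$ of $r$. This adds at most $2G+\log_2R=O(S)$ gates. Insert further copy gates so that all fan-outs are bounded and all outputs are distinct nodes.

For each of the resulting $S'=O(S)$ nodes, prepare a *wire qubit* in $|+\rangle$. From then on, wire qubits serve only as controls, and no $B_i$ acts on them. Consequently $\langle B_i\rangle$ is the average of its conditional values over the $2^{S'}$ assignments of bits to the nodes.

We attach four kinds of gadget. Each has its own *probe qubit*, initially in $|0\rangle$.

1. For each Boolean gate, apply a Hadamard to the probe if the assigned input and output values violate that gate. Then $\langle Z\rangle$ is $1$ if the gate is respected and $0$ otherwise.

2. For each of $\chi,f_1,\dots,f_k$, apply a Hadamard to the probe if that bit is $0$. Then $\langle Z\rangle$ equals the bit.

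3. For each data qubit, let $P$ be the Pauli matrix named by its two bits of $z$. Apply a Hadamard to the probe, then $P$ to the data qubit controlled on the probe, then another Hadamard. The observable $Z$ on the probe induces the observable $P$ on the data qubit.

4. For each $a<G$, apply $e^{-i\vartheta_{r,a}Y/2}$ to the probe if $g_a=1$. Then $\langle Z\rangle=(\cos\vartheta_{r,a})^{g_a}$.

Let $B_0$ be the product of $Z$ over all probes except those of $f_1,\dots,f_k$. Let $B_i$ also include the probe of $f_i$.

Given an assignment, the gadgets act on disjoint sets of the remaining qubits. The gadgets of kind 3 together contribute $\operatorname{Tr}(\rho P_z)$, and the others contribute scalar factors. An inconsistent assignment contributes zero through kind 1, whatever the other gadgets do on it. Consistent assignments correspond bijectively to inputs $u$. This proves (4) with $\gamma=2^{-S'}$.

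A gadget of kind 1, 2 or 3 involves at most four qubits, so it is a product of $O(1)$ gates. Each qubit belongs to $O(1)$ such gadgets. Colouring their intersection graph greedily schedules them all in constant depth. If $R=1$, the gadgets of kind 4 form one layer of controlled rotations.

For $R\ge2$ we use the Gray-code construction of [17]. For $1\le t\le R$, let $i(t)$ be the largest $i<\log_2R$ such that $2^i$ divides $t$. Start from the zero word $\beta_0$, and flip bit $i(t)$ to pass from $\beta_{t-1}$ to $\beta_t$. The words $\beta_0,\dots,\beta_{R-1}$ exhaust $\{0,1\}^{\log_2R}$, and $\beta_R=0$.

In its step $t$, gadget $a$ applies $e^{-i\phi_{t,a}Y/2}$ to its probe controlled on $g_a$, followed by a CNOT from copy $\lfloor a/2^{i(t)}\rfloor$ of bit $i(t)$ of $r$. On a consistent assignment, the net operation is the identity if $g_a=0$. If $g_a=1$, it is the rotation by

$$\vartheta_{r,a}=\sum_{t=1}^R(-1)^{\beta_{t-1}\cdot r}\phi_{t,a}.$$

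This Walsh–Hadamard transform of the free angles $\phi_{t,a}$ is invertible.

Run step $t$ of gadget $a$ in round $t+(a\bmod R)$. Suppose gadgets $a\ne a'$ use bit $i$ of $r$ in the same round. Their step numbers and $R$ are all divisible by $2^i$, so $a\equiv a'\pmod{2^i}$. They therefore use different copies of that bit. Each round has depth two, and there are fewer than $2R$ rounds. ∎

## Appendix B: The proof of Lemma 3

The set $\mathcal I=\{(\Delta,\tau):\Delta\ne0,\ \Lambda_\tau\Delta=0\}$ is semialgebraic. Apply $C^1$ cell decomposition [18, Ch. 7], with the coordinates of $\Delta$ listed first. It partitions $\mathcal I$ into finitely many cells, each the image of a $C^1$ diffeomorphism

$$C\times(0,1)^b\ni(\Delta,x)\longmapsto(\Delta,\psi(\Delta,x)),$$

where $C$ is a $C^1$ submanifold of the Hermitian matrices. The hypothesis gives $b\le M-\kappa$.

The exceptional $\tau$ lie in the sets $\psi\big((E\cap C)\times(0,1)^b\big)$. Each $\psi$ is locally Lipschitz, and taking the product with a $b$-dimensional cube adds $b$ to the Hausdorff dimension. These sets therefore have dimension at most $\dim_HE+M-\kappa<M$, so they are null. ∎

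## Appendix C: The proof of Proposition 2

Parts (a) and (c) use a count of derivatives, of the kind classical in the theory of superpositions [19].

**Lemma 4.** *Let $\mathcal X$ contain a $C^\infty$ submanifold of dimension $m$, and let $A_1,\dots,A_J$ be polynomial maps from $\mathbb C^M$ to matrices. Suppose that, on this submanifold, every available readout has the form $\lambda\operatorname{Tr}(A_j(\tau)\rho)$ for some $j$, $\tau$ and $\lambda\in\mathbb C$. If $m\ge M+2$, the readouts are not universal on $\mathcal X$.*

*Proof.* Take a chart $x\mapsto\rho(x)$, and put $\varphi_j=\lambda\operatorname{Tr}(A_j(\tau)\rho(x))$. These are polynomials in $(\lambda,\tau)$, of degree at most $\delta$, say. For $|\beta|\le K$, the expression $e^{-\varphi_j}\partial_x^\beta e^{\varphi_j}$ is a polynomial in $(\lambda,\tau)$ of degree at most $\delta K$, with coefficients smooth in $x$.

We seek an operator $\mathcal D=\sum_{|\beta|\le K}c_\beta(x)\partial_x^\beta$ that annihilates $e^{\varphi_j}$ for all $j,\lambda,\tau$. At each $x$, this imposes at most $J(\delta K+1)^{M+1}$ homogeneous linear equations on $\binom{K+m}{m}$ unknowns. For large $K$ there are more unknowns than equations. Near a point where the system has maximal rank, it has a smooth nonzero solution, which gives $\mathcal D\ne0$.

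Choose a smooth function $\zeta$, compactly supported in that neighbourhood, such that $\psi=\mathcal D^{\mathsf T}\zeta\ne0$. Here $\mathcal D^{\mathsf T}$ is the formal transpose. Integration by parts gives $\int e^{ith}\psi\,dx=0$ for every readout $h$ and every real $t$. Hence the image of $\psi\,dx$ under $h$ is zero, and this nonzero measure annihilates all functions (1). ∎

*Part (a).* Untouched ancillas multiply a readout by $0$ or $1$. After they are discarded, circuits with at most $s$ gates have finitely many layouts and Pauli strings. Up to a phase, each gate is a fixed arrangement of CNOTs and at most 15 Pauli rotations [20]. Conjugation by $e^{-i\vartheta P/2}$ is a Laurent polynomial in $e^{i\vartheta}$. Absorbing the denominators into $\lambda$, we can apply Lemma 4 with $M=15s$. Universality therefore requires $m\le15s+1$.

*Part (b).* Take the $8^n$ product states whose Bloch vectors are $(\pm1,\pm1,\pm1)/\sqrt3$. Give each state a weight equal to the product of its $3n$ signs. A circuit with fewer than $n/2$ gates leaves some data qubit untouched, and its Pauli readout depends on at most one of that qubit's three signs. Flipping another of them preserves the readout and negates the weight. This signed measure therefore annihilates every neuron.

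*Part (c).* A controlled gate is a sum of two product operators. Expanding all of them in $U$ and $U^\dagger$ gives

$$U^\dagger BU=\sum_{\mu_1,\dots,\mu_n=1}^{4^L}\ \bigotimes_{i=1}^nA_i^{\mu_{i-1},\mu_i},\qquad\mu_0=\mu_n,$$

for some $2\times2$ matrices $A_i^{\mu,\mu'}$. Let the data be all pure states of the first $9L$ qubits, with the other qubits in $|0\rangle$. Contract the other sites with $|0\rangle$ and absorb the result into site $9L$. Every readout is then given by one fixed polynomial map of $M=36L\cdot16^L$ complex variables. The data manifold has dimension $2^{9L+1}-2\ge M+2$, so Lemma 4 applies. ∎
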